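# Local Minima of Leave-One-Out Cross-Validation in Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out cross-validation loss of ridge regression can have several local minima in the regularization parameter. Stephenson, Frangella, Udell and Broderick asked how many there can be and how bad they can be. We prove that for $N$ samples and $D\ge 3$ features the maximal number is $\Theta(N\min\{N,D\})$. In particular, it is quadratic in $N$ for kernel ridge regression. Only $\Theta(\min\{N,D\})$ minima can be separated by barriers of a fixed relative height. This second bound is attained by standardized data, with losses that differ by arbitrarily large factors. If the responses carry Gaussian noise, the expected number of local minima is $O(\log(2\kappa)\log(2\kappa+\rho))$ for every design, where $\kappa$ is a condition number and $\rho$ is the signal-to-noise ratio. This is sharp for $\rho\ge\kappa$. We also give a criterion for quasiconvexity that does not need a flat spectrum.

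## 1. Introduction

Leave-one-out cross-validation [All74, Sto74] is a standard way to choose the regularization parameter of ridge regression. Statistical guarantees for this choice concern the global minimizer of the cross-validation loss, whereas local search may return any local minimizer. Stephenson et al. [SFUB21] showed that the distinction matters, since real datasets can have several local minima with substantially different losses. They left open how many local minima are possible and how poor they can be. A small universal bound would let a practitioner search until all of them have been found.

In this paper we determine the order of the maximal number. It grows like the number of entries of the design matrix, although the matrix has at most $D$ singular values. We then show that far fewer minima remain if one ignores shallow ones, or if the responses are noisy.

### 1.1. Illustrating Example

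Consider the centered dataset

$$
X_t=\begin{pmatrix}1&t\\1&-t\\-2&0\end{pmatrix},\qquad y=\begin{pmatrix}1\\1\\-2\end{pmatrix}.
$$

By formula (3) below, its leave-one-out loss at regularization parameter $\lambda$ is

$$
f_t(\lambda)=\Big(\frac{\lambda}{\lambda+6}\Big)^2\left[2\Big(1-\frac1{\lambda+6}-\frac{t^2}{\lambda+2t^2}\Big)^{-2}+4\Big(1-\frac4{\lambda+6}\Big)^{-2}\right].\tag{1}
$$

For large $t$ this function rises from $0$ to about $12$ and then falls to $6$. Take $t=1000$ and place three copies of the dataset on disjoint sets of features. Multiply their designs by $1,10^6,10^{12}$ and their responses by $1,10,100$. The loss $L$ of the combined dataset takes the following approximate values.

| $\lambda$ | $10^3$ | $10^9$ | $10^{15}$ | $10^{21}$ | $10^{27}$ |
|---|---|---|---|---|---|
| $L(\lambda)$ | $11.9$ | $6.0$ | $1.2\cdot10^3$ | $606$ | $1.2\cdot10^5$ |

A local search can thus stop at a loss near $6$ or near $606$, while the infimum is $0$. Both local minima are enclosed by walls about twice as high as they are, or higher. We call such a configuration a *valley* (see §2.3).

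Here each new valley costs two features. For valleys this rate turns out to be optimal up to a constant. Local minima in general can be more numerous by a factor of order $N$. Our contributions are:

- the maximal number of local minima is $\Theta(N\min\{N,D\})$ for $D\ge3$ (§3.1), and it is unbounded even for three standardized features (§3.2);
- the maximal number of valleys is $\Theta(\min\{N,D\})$, with or without standardization, and their losses can be arbitrarily far apart (§3.3);
- under Gaussian noise, the expected number of local minima obeys a dimension-free bound, with a matching lower bound (§4.1 and §4.2);
- small leverages imply quasiconvexity, also when the spectrum is far from flat (§4.3).

### 1.2. Prior Work

The closest work is [SFUB21]. Besides giving examples with several local minima, it proves quasiconvexity for large $N$ when the spectrum is nearly flat, under conditions on leverages and residuals. Multiple local minima motivate the Bayesian alternative in [TBS23], and they are studied numerically for the mean squared error of ridge regression in [TA26]. For consistency of the global minimizer see [PWRT21]. Hall and Marron [HM91] analyze local minima of cross-validation in kernel density estimation. We know of no earlier lower bound for the ridge leave-one-out loss that grows with $N$ or $D$.

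The upper bound in Theorem 4 is a degree count. Degree bounds for ridge validation losses are used in [BKST22], and [WL24] counts the critical points of a two-feature ridge path through the numerator of its derivative. The new part of Theorem 4 is the matching lower bound. The rational products in §3.3 and §4.2 are classical in approximation theory, see [New64, BT17]. Counting real zeros by Jensen's formula and anti-concentration is a standard method for random polynomials that goes back to [LO38].

## 2. Preliminaries

We recall the leave-one-out formulas in §2.1 and list some operations on datasets in §2.2. The quantities to be counted are defined in §2.3. Throughout, $c_0$ and $C$ denote positive universal constants whose values may change, and $S+\lambda$ stands for $S+\lambda I$ when $S$ is a matrix.

### 2.1. Ridge Regression and the Leave-One-Out Loss

A *dataset of size $(N,D)$* consists of a matrix $X\in\mathbb R^{N\times D}$ with rows $x_i^T$ and a vector $y\in\mathbb R^N$. Ridge regression minimizes $\|y-X\beta\|^2+\lambda\|\beta\|^2$ for $\lambda>0$. No intercept is fitted. Put

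$$
\Sigma=X^TX,\qquad \Sigma_i=\Sigma-x_ix_i^T,\qquad b=X^Ty.
$$

The leave-one-out residuals and the leave-one-out loss are

$$
r_i(\lambda)=y_i-x_i^T(\Sigma_i+\lambda)^{-1}(b-y_ix_i),\qquad L(\lambda)=\sum_{i=1}^Nr_i(\lambda)^2.\tag{2}
$$

Let $K=XX^T$ and $G=(K+\lambda)^{-1}$. The vector of training residuals is $e=\lambda Gy$. With $g_i=\lambda G_{ii}$, the Sherman–Morrison formula gives the well-known identities

$$
r_i=\frac{e_i}{g_i},\qquad \frac1{g_i}=1+x_i^T(\Sigma_i+\lambda)^{-1}x_i.\tag{3}
$$

Let $R$ be the rank of $X$. Write $K=\sum_{j=1}^Rs_jw_jw_j^T$ with $s_j>0$ and orthonormal $w_j$. The *leverage* of row $i$ is $h_i=\sum_jw_{j,i}^2\le1$, and

$$
e=y-\sum_j\frac{s_j(w_j^Ty)}{\lambda+s_j}\,w_j,\qquad
g_i=1-\sum_j\frac{s_jw_{j,i}^2}{\lambda+s_j}=1-h_i+\sum_j\frac{\lambda w_{j,i}^2}{\lambda+s_j}.\tag{4}
$$

It follows that $0<g_i\le1$ and $0\le\lambda g_i'/g_i\le1$. Moreover, $L\ge\|e\|^2$, and $\|e\|^2$ is nondecreasing in $\lambda$.

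### 2.2. Operations on Datasets

The following facts are immediate from (2).

- Replacing $y$ by $ty$ multiplies $L$ by $t^2$. Replacing $X$ by $tX$ turns $L(\lambda)$ into $L(\lambda/t^2)$.
- Appending a zero column, or replacing $X$ by $XV$ with $V$ orthogonal, leaves $L$ unchanged. Appending a zero row adds a constant to $L$.
- The *direct sum* of two datasets has a block diagonal design and concatenated responses. Its loss is the sum of the two losses.

As in [SFUB21], a dataset is *standardized* if $y$ and all columns of $X$ sum to zero and all columns have squared norm $N$. Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence a centered dataset with $X\neq0$ can be standardized by a rotation and a scaling, which only rescales the $\lambda$-axis.

### 2.3. Local Minima and Valleys

Since $L$ is rational, it is either constant or all of its local minima are strict.

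**Definition 1.** We write $n_{\min}(L)$ for the number of strict local minima of $L$ in $(0,\infty)$, and $\mathfrak m(N,D)$ for its maximum over datasets of size $(N,D)$.

Let $y\ne0$ and $\varepsilon>0$. An *$\varepsilon$-valley* is a triple $\lambda_-<\lambda_0<\lambda_+$ with $L(\lambda_\pm)\ge(1+\varepsilon)L(\lambda_0)$. Valleys are *disjoint* if their intervals $(\lambda_-,\lambda_+)$ are. The maximal number of pairwise disjoint $\varepsilon$-valleys is denoted by $n_\varepsilon(L)$.

A *zigzag of length $k$* of a function $F$ is a sequence $\lambda_0<\dots<\lambda_{2k}$ with
$$F(\lambda_{2j-2})>F(\lambda_{2j-1})<F(\lambda_{2j})\qquad\text{for } j=1,\dots,k.$$
We have $n_{\min}(L)\ge k$ exactly when $L$ has a zigzag of length $k$. A zigzag persists under small changes of the $2k+1$ values involved.

## 3. Main Results

We determine the order of $\mathfrak m(N,D)$ in §3.1 and discuss variants in §3.2. Valleys are counted in §3.3.

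### 3.1. The Maximal Number of Local Minima

For the lower bound we find a large *linear* space of functions that can be approximated by leave-one-out losses. Let $\mathcal C(N,D)$ be the closure, in the topology of pointwise convergence on $(0,\infty)$, of the set of functions $L+\text{const}$ coming from datasets of size $(N,D)$. By §2.2, this set is closed under multiplication by positive numbers, and

$$
\mathcal C(N,D)+\mathcal C(N',D')\subset\mathcal C(N+N',D+D').\tag{5}
$$

**Lemma 2.** *For all $p\ge0$ and $t,t'\in\mathbb R$,*

$$
\frac t{\lambda+p}\in\mathcal C(2,2)\qquad\text{and}\qquad\frac t{\lambda+p}+\frac{t'}{(\lambda+p)^2}\in\mathcal C(4,4).
$$

*Proof.* Let $p>0$. Two rows with squared norms $p$ and inner product $\delta$ have the loss

$$
L(\lambda)=y_1^2+y_2^2-\frac{4\delta y_1y_2}{\lambda+p}+\frac{\delta^2(y_1^2+y_2^2)}{(\lambda+p)^2}.\tag{6}
$$

Choose $|y_1|=|y_2|$ with $-4\delta y_1y_2=t$ and let $\delta\to0$. The last term tends to zero, which proves the first claim for $p>0$. The case $p=0$ follows by taking a limit. Finally, $(\lambda+p)^{-2}$ is a limit of difference quotients in $p$. So the second function is a limit of sums of two functions of the first kind, and (5) applies. ∎

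Lemma 2 spends two features on each pole. The next lemma obtains $d$ poles from each additional *row*, and uses Lemma 2 only to cancel $O(d)$ unwanted poles.

**Lemma 3.** *Let $n\ge2$ and let $d\ge1$ be a power of two. Then $\mathcal C(n+7d,7d)$ contains a linear space of dimension $nd+1$. Moreover, $\mathcal C(n+3,3)$ contains a linear space of dimension $n+1$.*

*Proof.* Fix $c\in\mathbb R^d$ with distinct positive entries, and distinct positive numbers $\alpha_1,\dots,\alpha_n$ with $\sum\alpha_i^2=1$. Let $H$ be a $d\times d$ Hadamard matrix whose first row consists of ones. Denote the rows of $H\operatorname{diag}(c)$ by $z_1=c,z_2,\dots,z_d$. Then

$$
S:=\sum_{l=1}^dz_lz_l^T=d\operatorname{diag}(c_1^2,\dots,c_d^2).
$$

For $\zeta=(\zeta_1,\dots,\zeta_n)\in(\mathbb R^d)^n$ put

$$
S(\zeta)=\sum_{i=1}^n\alpha_i^2(c+\zeta_i)(c+\zeta_i)^T+\sum_{l=2}^dz_lz_l^T,\qquad v(\zeta)=c-\sum_{i=1}^n(c+\zeta_i).
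$$

Note that $S(0)=S$.

*The dataset.* Fix $\xi\in(\mathbb R^d)^n$. For $\delta>0$ we form a dataset of size $(n+d,d)$ from three kinds of rows.

| Kind | Row | Response |
|---|---|---|
| probe, $i=1,\dots,n$ | $\alpha_i(c+\delta\xi_i)$ | $1/\alpha_i$ |
| frame, $l=2,\dots,d$ | $z_l$ | $0$ |
| balancing | $\delta\,v(\delta\xi)$ | $1/\delta$ |

For this dataset $b=c$ and $\Sigma=S(\delta\xi)+O(\delta^2)$. All expansions are for fixed $\lambda>0$ as $\delta\to0$.

For the $i$th probe we have $b-y_ix_i=-\delta\xi_i$. By (2), its squared residual is

$$
\alpha_i^{-2}+2\delta\,c^T(S-\alpha_i^2cc^T+\lambda)^{-1}\xi_i+O(\delta^2).
$$

The frame rows and the balancing row together contribute $\delta^{-2}+F(\lambda;\delta\xi)+O(\delta^2)$, where

$$
F(\lambda;\zeta)=\sum_{l=2}^d\Big(z_l^T\big(S(\zeta)-z_lz_l^T+\lambda\big)^{-1}c\Big)^2-2v(\zeta)^T\big(S(\zeta)+\lambda\big)^{-1}\big(c-v(\zeta)\big).
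$$

The function $F$ is smooth in $\zeta$. Therefore

$$
L(\lambda)=\delta^{-2}+\sum_i\alpha_i^{-2}+F(\lambda;0)+\delta\,\Phi_\xi(\lambda)+O(\delta^2),\tag{7}
$$

where

$$
\Phi_\xi(\lambda)=2\sum_{i=1}^nc^T(S-\alpha_i^2cc^T+\lambda)^{-1}\xi_i+\partial_\zeta F(\lambda;0)[\xi]
$$

depends linearly on $\xi$.

*Cancelling $F(\cdot\,;0)$.* The vectors $z_l$ differ only in the signs of their entries, and $S$ is diagonal. Hence

$$
\varphi(\lambda):=z_l^T(S+\lambda)^{-1}z_l=\sum_{j=1}^d\frac{c_j^2}{dc_j^2+\lambda}
$$

does not depend on $l$. Since $\det(S-z_lz_l^T+\lambda)=(1-\varphi(\lambda))\det(S+\lambda)$, all the positive semidefinite matrices $S-z_lz_l^T$ have the same spectrum. Let $\Pi$ consist of the negatives of these eigenvalues and of the eigenvalues of $S$. At each point of $\Pi$, the function $\varphi$ equals $1$ or has a pole.

The resolvent of a symmetric matrix has only simple poles. Thus $F(\cdot\,;0)$ is a sum of at most $d$ functions of the first kind and $d$ functions of the second kind in Lemma 2. By (5), $-F(\cdot\,;0)\in\mathcal C(6d,6d)$. Add this function to (7), subtract the constants, divide by $\delta$ and let $\delta\to0$. This gives

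$$
\Phi_\xi\in\mathcal C(n+7d,7d)\qquad\text{for every }\xi.
$$

For $d=1$ there are no frame rows and $F(\cdot\,;0)$ has one simple pole. In that case $\Phi_\xi\in\mathcal C(n+3,3)$.

*The dimension.* It remains to show that $\Phi_\xi$ is constant only for $\xi=0$. The functions $\Phi_\xi+\text{const}$ then form the required space.

The function $p\mapsto\varphi(-p)$ equals $1$ at $p=0$ and increases between its $d$ poles. As $\alpha_i<1$, the equation $\varphi(-p)=\alpha_i^{-2}$ has $d$ distinct positive solutions. For each solution, the vector $w=(S-p)^{-1}c$ satisfies

$$
c^Tw=\alpha_i^{-2},\qquad (S-\alpha_i^2cc^T)w=pw.
$$

These vectors therefore form an eigenbasis of $S-\alpha_i^2cc^T$.

The value $\varphi(-p)$ determines $i$ and shows that $-p\notin\Pi$. All poles of $\partial_\zeta F(\cdot\,;0)[\xi]$ lie in $\Pi$. Consequently, the residue of $\Phi_\xi$ at $-p$ equals $2\alpha_i^{-2}\,w^T\xi_i/\|w\|^2$. If $\Phi_\xi$ is constant, then each $\xi_i$ is orthogonal to a basis, so $\xi=0$. ∎

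**Theorem 4.** *For all $N\ge5$ and $D\ge3$,*

$$
\frac1{200}\,N\min\{N,D\}\;\le\;\mathfrak m(N,D)\;\le\;\frac32\,N\min\{N,D\}.
$$

*Proof.* Put $m=\min\{N,D\}$. The vector $b-y_ix_i$ lies in the range of $\Sigma_i$. So $r_i$ has only simple poles, located at negatives of positive eigenvalues of $\Sigma_i$. Hence a nonconstant $L$ has $P\le Nm$ distinct poles, each of order at most two, and it is bounded at infinity. Over the common denominator $\prod_p(\lambda+p)^3$, the numerator of $L'$ has degree at most $3P-2$. Since $k$ local minima force $2k-1$ critical points, the upper bound follows.

For the lower bound, suppose that $\mathcal C(N,D)$ contains a linear space of dimension $k+1$. There are $k+1$ points at which the functions in this space take arbitrary values. Some member of $\mathcal C(N,D)$ then has a zigzag of length $\lfloor k/2\rfloor$, and so does some actual loss. For $k\ge2$ we get $\mathfrak m(N,D)\ge k/3$.

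If $m\ge14$, choose a power of two $d$ with $m/28<d\le m/14$ and put $n=N-7d\ge N/2$. Lemma 3 and padding with zero columns give $\mathfrak m(N,D)\ge nd/3\ge Nm/168$. If $m\le13$, the second part of Lemma 3 gives $\mathfrak m(N,D)\ge(N-3)/3\ge2N/15\ge Nm/200$. ∎

By (3), the loss depends on $X$ only through $K$, and every positive semidefinite matrix is a Gram matrix. For kernel ridge regression with an arbitrary $N\times N$ kernel matrix, the maximal number of local minima is therefore $\Theta(N^2)$.

### 3.2. Standardized Data

The datasets above are not centered. Centering can be achieved by adding rows.

**Proposition 5.** *For every $k$ there is a standardized dataset with three features and at least $k$ local minima.*

*Proof.* By Theorem 4, some dataset with three features has a zigzag of length $k$. Append $n$ copies of the row $-\frac1n\sum_ix_i$ with response $0$, and one zero row with response $-\sum_iy_i$. The result is centered.

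The vector $b$ is unchanged, and $\Sigma$ changes by $O(1/n)$. For fixed $\lambda$, each of the $n$ copies has a residual of size $O(1/n)$. So $L$ changes by a constant plus a term that tends to zero pointwise, and the zigzag survives for large $n$. Now standardize as in §2.2. ∎

Thus no bound in terms of $D$ alone exists in the setting of [SFUB21] either. The argument does not give the exact dependence on $N$ for standardized data.

### 3.3. Number and Quality of Valleys

The minima in §3.1 come from a small perturbation of a constant, so they are shallow. We now show that at most $O(R)$ minima can be deep. The first lemma treats valleys confined to a limited number of scales.

**Lemma 6.** *Let $0<\varepsilon\le1$ and $E=\bigcup_{j=1}^T[t_j,3t_j]$ with $t_j>0$. At most $2R+CT\log(2/\varepsilon)$ disjoint $\varepsilon$-valleys have all three points in $E$.*

*Proof.* For an integer $\nu\ge1$ put

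$$
Q(\lambda)=\prod_{j=1}^T(\lambda+t_j)^\nu,\qquad B(\lambda)=\frac{Q(-\lambda)}{Q(\lambda)}.
$$

Then $|B|\le1$ on $[0,\infty)$ and $|B|\le2^{-\nu}$ on $E$. For $p\ge0$, the polynomial $Q(\lambda)Q(p)-Q(-\lambda)Q(-p)$ vanishes at $\lambda=-p$. Hence

$$
\frac{1-B(p)B(\lambda)}{\lambda+p}
$$

is a polynomial of degree less than $\nu T$ divided by $Q$. On $E$ it approximates $1/(\lambda+p)$ with relative error at most $2^{-\nu}$.

By (3), $1/g_i$ equals $1$ plus a nonnegative combination of functions $1/(\lambda+p)$ with $p\ge0$. So $1/g_i$ is approximated on $E$, with the same relative error, by some $Q_i/Q$ with $\deg Q_i\le\nu T$.

By (4), the $e_i$ have a common denominator of degree $R$. The rational function $\widetilde L=\sum_ie_i^2Q_i^2/Q^2$ therefore has degree at most $2R+2\nu T$, and it has at most that many strict local minima. Choose $\nu\le C\log(2/\varepsilon)$ such that $(1+2^{-\nu})^2<(1+\varepsilon)(1-2^{-\nu})^2$. Then each $\varepsilon$-valley of $L$ with its three points in $E$ encloses a strict local minimum of $\widetilde L$. ∎

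The second lemma shows that all other scales are free of valleys. We use the variable $\tau=\log\lambda$, and a dot denotes $d/d\tau$.

**Lemma 7.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every dataset with $y\neq0$ and $R\ge1$, there are at most $C_\varepsilon R$ closed unit intervals on the $\tau$-axis such that $[\log\lambda_-,\log\lambda_+]$ meets one of them for every $\varepsilon$-valley.*

*Proof.* Let $q(\lambda)=\prod_{j=1}^R(\lambda+s_j)$ and write $e_i=q^{-1}\sum_{n=0}^Ra_{in}\lambda^n$. Then the vector of leave-one-out residuals is $r=\sum_nv_n$, where

$$
v_{n,i}=\frac{a_{in}\lambda^n}{q\,g_i}.
$$

Each $v_n$ vanishes either identically or nowhere. Put $\psi_i=\dot g_i/g_i\in[0,1]$, and for $v_n\neq0$ let

$$
\theta_n=\frac{\sum_i\psi_iv_{n,i}^2}{\|v_n\|^2}\in[0,1].
$$

For $n<n'$ with $v_n,v_{n'}\ne0$ we have

$$
\frac d{d\tau}\log\frac{\|v_{n'}\|}{\|v_n\|}=n'-n-\theta_{n'}+\theta_n\ \ge\ n'-n-1\ \ge\ 0.\tag{8}
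$$

Let $k=k(\tau)$ be the largest index maximizing $\|v_n\|$. By (8) it is nondecreasing, so it has at most $R$ jumps.

*The neighbors of the dominant term.* On an interval where $k$ is constant, put $u_n=v_{k+n}/\|v_k\|$, with $u_n=0$ if $k+n$ is out of range. By (8), $\|u_1\|$ is nondecreasing and $\|u_{-1}\|$ is nonincreasing. So

$$
P=\|u_1\|^2-\|u_{-1}\|^2
$$

is nondecreasing with values in $[-1,1]$. Omitting terms that belong to zero vectors, we have

$$
\dot P=2\|u_1\|^2(1-\theta_{k+1}+\theta_k)+2\|u_{-1}\|^2(1-\theta_k+\theta_{k-1}).\tag{9}
$$

Consider the overlap

$$
\Omega=\sum_i\big(|u_{0,i}u_{1,i}|+|u_{-1,i}u_{0,i}|+|u_{-1,i}u_{1,i}|\big).
$$

From $1\le\sqrt{\psi_i}+\sqrt{1-\psi_i}$ and the Cauchy–Schwarz inequality we get

$$
\sum_i|u_{0,i}u_{1,i}|\le\|u_1\|\big(\sqrt{\theta_k}+\sqrt{1-\theta_{k+1}}\big)\le\dot P^{1/2}.
$$

The second sum is bounded in the same way. The two brackets in (9) are nonnegative and add up to at least $1$, so the third sum is at most $\|u_{-1}\|\|u_1\|\le\dot P^{1/2}$. Hence $\Omega^2\le9\dot P$.

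A nonzero entry $|u_{n,i}|$ has logarithmic derivative $n-\psi_i+\theta_k$. So $\Omega$ changes by a factor of at most $\exp(4)$ over a unit interval. If $k$ is constant on $[\tau,\tau+1]$, integration gives

$$
\Omega(\tau)^2\le C\big(P(\tau+1)-P(\tau)\big).\tag{10}
$$

*The exceptional intervals.* Fix $\eta\in(0,1/3)$. As *cut points* we take the jumps of $k$, the points $\log s_j$, and enough further points that $P$ varies by at most $\eta^2$ on each of the resulting open pieces. At most $CR/\eta^2$ cut points are needed.

Call $\tau$ *regular* if its distance from every cut point exceeds $\log(1/\eta)$ and

$$
U(\tau):=\sum_{j=1}^R\exp(-|\tau-\log s_j|)\le\eta.
$$

We have $\int U=2R$, and $\log U$ is $1$-Lipschitz. Hence $U>\eta$ occurs in at most $CR/\eta$ of the intervals $[l,l+1]$ with $l\in\mathbb Z$. Altogether, the irregular points are covered by $CR\,\eta^{-2}\log(1/\eta)$ unit intervals.

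*The loss at regular points.* Let $\tau$ be regular. The index $k$ is still dominant at $\tau\pm\log(1/\eta)$, so (8) gives $\|u_n(\tau)\|\le\eta^{|n|-1}$ for $|n|\ge2$. By (10), $\Omega(\tau)\le C\eta$. Therefore

$$
L=\|v_k\|^2\big(1+\|u_1\|^2+\|u_{-1}\|^2+O(\eta)\big),
$$

with a universal implied constant.

On one piece, $\|u_1\|^2+\|u_{-1}\|^2$ varies by at most $\eta^2$, and the number $m$ of eigenvalues $s_j<\lambda$ is constant. At regular points, the ratio of $q(\lambda)$ to $\lambda^m\prod_{s_j>\lambda}s_j$ lies between $1$ and $\exp(\eta)$. So at the regular points of one piece,

$$
L=(1+O(\eta))\cdot\text{const}\cdot\lambda^{2(k-m)}\sum_i\frac{a_{ik}^2}{g_i^2}.
$$

The function $\lambda^{2(k-m)}\sum_ia_{ik}^2/g_i^2$ has logarithmic derivative $2(k-m-\theta_k)$. Since $k-m$ is an integer and $\theta_k\in[0,1]$, this function is monotone on the piece. If $\eta$ is small enough in terms of $\varepsilon$, an interval of regular points cannot contain an $\varepsilon$-valley. ∎

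**Theorem 8.** *Let $0<\varepsilon<1$.*

*(a) There is a constant $C_\varepsilon$ such that $n_\varepsilon(L)\le C_\varepsilon\operatorname{rank}X$ for every dataset with $y\ne0$.*

*(b) Let $J=\lfloor\min\{N/3,D/2\}\rfloor\ge2$ and $\Lambda>1$. Some standardized dataset of size $(N,D)$ has $J-1$ disjoint $\varepsilon$-valleys such that the minimum of $L$ grows by a factor of more than $\Lambda$ from each valley to the next.*

*Proof.* (a) If $R=0$, then $L$ is constant. Otherwise take the $T\le C_\varepsilon R$ intervals from Lemma 7. In a family of disjoint valleys, at most $4T$ of the intervals $[\log\lambda_-,\log\lambda_+]$ contain an endpoint of one of them. Every other valley lies inside one of the $T$ intervals. On the $\lambda$-axis each of these is contained in some $[t_j,3t_j]$, so Lemma 6 applies.

(b) We may increase $\Lambda$. Take the direct sum of the datasets $(t^{2j}X_t,\Lambda^{j/2}y)$ from §1.1 for $j=0,\dots,J-1$. It is centered, and its loss is $L(\lambda)=\sum_j\Lambda^jf_t(t^{-4j}\lambda)$.

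By (1), as $t\to\infty$, the value $f_t(t^m)$ tends to $0$ for $m<0$, to $12$ for $m=1$, and to $6$ for $m\ge3$. With $S_j=\sum_{l=0}^j\Lambda^l$ we obtain

$$
L(t^{4j+1})\to6(S_j+\Lambda^j),\qquad L(t^{4j+3})\to6S_j,\qquad\|e(t^{4j+1})\|^2\to6S_j.
$$

Since $\Lambda^j/S_j\to1$ as $\Lambda\to\infty$, the triples $(t^{4j+1},t^{4j+3},t^{4j+5})$ for $j\le J-2$ are $\varepsilon$-valleys once $\Lambda$ and then $t$ are large. Because $L\ge\|e\|^2$ and $\|e\|^2$ is nondecreasing, the minimum over the $j$th valley tends to $6S_j$. Finally, $S_{j+1}>\Lambda S_j$. Pad the dataset with zeros and standardize it as in §2.2. ∎

## 4. Noisy Responses

The construction in §3.1 depends on precise cancellations, and in this section we show that noise destroys them. Fix $X\neq0$ with $N\ge2$, and let

$$
y=\mu+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_N),\qquad\sigma>0.
$$

The mean $\mu\in\mathbb R^N$ is arbitrary, so no linear model is assumed. The responses are not recentered after the noise is added.

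Put $\rho=\|\mu\|/\sigma$. Let $\kappa$ be the largest eigenvalue of $\Sigma$ divided by the smallest positive eigenvalue of any of $\Sigma_1,\dots,\Sigma_N$. If the columns of $X$ are centered, then $h_i\le1-1/N$ and $\Sigma_i\succeq\Sigma/N$. In that case $\kappa\le N\kappa_0$, where $\kappa_0=\max_js_j/\min_js_j$.

### 4.1. The Expected Number of Local Minima

Rescale $X$ so that all positive eigenvalues of the $\Sigma_i$ lie in $[1,\kappa]$ and the largest eigenvalue of $\Sigma$ is $\kappa$. Let $\Delta$ be the diagonal part of $G$ and put $A=I-\Delta^{-1}G$. By (3),

$$
L=y^TMy,\qquad M=(I-A)^T(I-A).
$$

The matrix $A$ has zero diagonal. Let $X_{-i}$ be $X$ without row $i$. By block inversion, the remaining entries of row $i$ of $A$ form the vector $(X_{-i}X_{-i}^T+\lambda)^{-1}X_{-i}x_i$. Hence there are weights $\omega_p\ge0$, indexed by finitely many $p\in[1,\kappa]$, such that for complex $z$

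$$
\|A(z)\|_F^2=\sum_p\frac{\omega_p}{|z+p|^2},\qquad\|A'(z)\|_F^2=\sum_p\frac{\omega_p}{|z+p|^4}.\tag{11}
$$

Put $W^2=\sum_p\omega_p$ and $Z(z)=(z+1)^2M'(z)$. For a square matrix $Y$ write $[Y]=\|Y\|_F+|\operatorname{tr}Y|$. The next lemma shows that the matrix $M'$ cannot nearly vanish, although the scalar $y^TM'y$ can.

**Lemma 9.** *If $\operatorname{Re}z\ge-1/2$ or $|z|\ge2\kappa$, then $[Z(z)]\le CW(1+W)$. If $\lambda\in[1,8\kappa]$, then $[Z(\lambda)]\ge c_0\kappa^{-4}W(1+W)$.*

*Proof.* We have $\operatorname{tr}A'=0$ and

$$
M'=-(A'+A'^T)+A'^TA+A^TA'.\tag{12}
$$

In the stated region, $|z+p|\ge1/2$ and $|z+1|\le3|z+p|$. By (11), $\|A\|_F\le2W$ and $|z+1|^2\|A'\|_F\le9W$. This gives the upper bound.

For the lower bound, let $\lambda\ge1$ and put $a=\|A(\lambda)\|_F$ and $\ell=\lambda+\kappa$. Then $a\ge W/\ell$ and $\|A'\|_F\le a$. The diagonal entries of $\Delta$ lie in $[1/\ell,1]$. It suffices to show that

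$$
[M'(\lambda)]\ge\frac{a(1+a)}{9\ell^2}.\tag{13}
$$

Suppose first that $a>1/(16\ell)$. Then $1+a\le17\ell a$, and (13) follows from

$$
|\operatorname{tr}M'|=2\sum_p\frac{\omega_p}{(\lambda+p)^3}\ge\frac{2a^2}\ell.
$$

Now let $a\le1/(16\ell)$. Let $\Gamma$ be the diagonal matrix of squared row norms of $A$, so that $\|\Gamma\|_F\le a^2$. From $G'=-G^2$ and $G=\Delta(I-A)$ we get $\Delta'=-\Delta^2(I+\Gamma)$, and then

$$
A'=-(A\Delta+\Delta\Gamma)(I-A).
$$

Hence $\|A'+A\Delta\|_F\le3a^2$. For $i\ne j$, the entries $(A\Delta)_{ij}=-G_{ij}G_{jj}/G_{ii}$ and $(A\Delta)_{ji}$ have the same sign. Therefore

$$
\|A\Delta+(A\Delta)^T\|_F\ge\|A\Delta\|_F\ge a/\ell.
$$

By (12), $\|M'\|_F\ge a/\ell-8a^2\ge a/(2\ell)$, which implies (13). ∎

We use the Carbery–Wright inequality [CW01, Theorem 8] in the following form. If $F$ is a nonzero real polynomial of degree at most two in a standard Gaussian vector of any dimension, then
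$$\mathbb P\big(|F|\le t\|F\|_{L^2}\big)\le C\sqrt t\qquad\text{for all } t>0.$$
Integration gives

$$
\mathbb E\log|F|\ge\log\|F\|_{L^2}-C.\tag{14}
$$

**Theorem 10.** *For every design $X$ and every mean $\mu$,*

$$
\mathbb E\,n_{\min}(L)\le C\log(2\kappa)\log(2\kappa+\rho).
$$

*Proof.* We may assume that $\sigma=1$. We may also assume that $W>0$, since otherwise $L$ is constant. We count the positive zeros of

$$
F(z)=y^TZ(z)y=(z+1)^2L'(z).
$$

For a real symmetric matrix $Y$, the variable $y^TYy$ has mean $\mu^TY\mu+\operatorname{tr}Y$ and variance $4\|Y\mu\|^2+2\|Y\|_F^2$. Hence

$$
\frac{[Y]}{2+\rho^2}\le\|y^TYy\|_{L^2}\le C(1+\rho^2)[Y].\tag{15}
$$

The upper bound extends to complex symmetric $Y$ by taking real and imaginary parts.

Consider the following $O(\log(2\kappa))$ closed discs:

- the disc with center $1$ and radius $3/2$;
- the discs with center $2^j$ and radius $2^j$, for $2\le2^j\le4\kappa$;
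- in the variable $1/z$, the disc with center $1/(8\kappa)$ and radius $3/(8\kappa)$.

On each of them $F$ is holomorphic and the upper bound of Lemma 9 holds, the singularity at $z=\infty$ being removable. Each center corresponds to a point $\lambda\in[1,8\kappa]$. The concentric discs with $2/3$ of the radius cover the positive axis.

Let $n$ be the number of zeros of $F$ in one of the smaller discs. By Jensen's formula, $n\log(3/2)$ is at most the average of $\log|F|$ over the boundary of the larger disc, minus $\log|F|$ at the center. Take expectations, using $\mathbb E\log|F(z)|\le\log\|F(z)\|_{L^2}$ on the boundary and (14) at the center. By (15) and Lemma 9, the factor $W(1+W)$ cancels, and

$$
\mathbb E\,n\le C+C\log\big(\kappa^4(2+\rho^2)^2\big).
$$

Summing over the discs proves the theorem. ∎

For example, suppose that the design is centered and that $\kappa_0$ and $\rho$ are polynomial in $N$. Then the expected number of local minima is $O(\log^2N)$.

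### 4.2. A Matching Lower Bound

**Proposition 11.** *For all $\bar\rho\ge\bar\kappa\ge C$ there are $X$ and $\mu$ with $\kappa\le\bar\kappa$ and $\rho\le\bar\rho$ such that*

$$
\mathbb E\,n_{\min}(L)\ge c_0\log\bar\kappa\,\log\bar\rho.
$$

*Proof.* Take $\sigma=1$, and put $k=\lfloor\frac1{40}\log\bar\rho\rfloor$ and $J=\lfloor k\log(\bar\kappa/2)\rfloor$. Let $p_j=\exp(j/k)$ for $0\le j<J$, and define coefficients $\gamma_j$ by

$$
B(\lambda)=\prod_j\frac{\lambda-p_j}{\lambda+p_j}=1+\sum_j\frac{\gamma_j}{\lambda+p_j}.
$$

We have

$$
\sum_{n\ge1}\log\coth\frac n{4k}\le4k\int_0^\infty\log\coth u\,du=\frac{\pi^2k}2\le 5k.
$$

It follows that

$$
|\gamma_j|=2p_j\prod_{l\ne j}\coth\frac{|j-l|}{2k}\le2p_j\exp(10k).
$$

In the same way, at the $J+1$ points $\lambda_j=\exp((j-\frac12)/k)$ with $0\le j\le J$, the values of $B$ alternate in sign and have modulus at least $\exp(-10k)$.

Let $X$ be the direct sum of $J$ pairs of rows, where the $j$th pair has squared norms $p_j$ and inner product $-\delta\gamma_j$. For small $\delta>0$ we have $\kappa\le\bar\kappa$. Let every entry of $\mu$ be $t=24J\exp(20k)$. Since $J\le\log^2\bar\rho$, we have $\rho=\sqrt{2J}\,t\le\bar\rho$ when $\bar\rho$ is large.

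Write $y_j,y_j'$ for the responses of the $j$th pair. By (6), as $\delta\to0$,

$$
\frac{L(\lambda)-\|y\|^2}{4\delta t^2}\longrightarrow B(\lambda)-1+\sum_j\frac{\gamma_j}{\lambda+p_j}\Big(\frac{y_jy_j'}{t^2}-1\Big).
$$

The supremum over $\lambda>0$ of the modulus of the last sum has expectation at most

$$
\frac{6J\exp(10k)}t=\frac14\exp(-10k).
$$

By Markov's inequality, with probability at least $3/4$ the limit has a zigzag of length $\lfloor(J-1)/2\rfloor$ among the points $\lambda_j$. For a sufficiently small fixed $\delta$, the same holds for $L$ with probability at least $1/2$. ∎

### 4.3. A Criterion for Quasiconvexity

We close with a deterministic condition under which local search cannot fail. Let $\hat y$ be the orthogonal projection of $y$ onto the column space of $X$, and let $h=\max_ih_i$.

**Proposition 12.** *There is a universal constant $c_0>0$ with the following property. If $X\ne0$, $y\neq0$ and*

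$$
h\,\kappa_0^3\le c_0\,\frac{\|\hat y\|^2}{\|y\|^2},
$$

*then $L$ is quasiconvex and has at most one critical point.*

*Proof.* Rescale $X$ so that all $s_j$ lie in $[1,\kappa_0]$. Write $L=L_0+L_1$ with

$$
L_0=\sum_ie_i^2,\qquad L_1=\sum_ie_i^2(g_i^{-2}-1).
$$

For $\operatorname{Re}z\ge-1/2$ and $c_0\le1/4$, formula (4) gives $\|e(z)\|\le\|y\|$ and $|1-g_i(z)|\le h\kappa_0/|z+1|\le1/2$. Hence $|L_1(z)|\le10h\kappa_0\|y\|^2/|z+1|$. Cauchy's estimates on the disc of radius $(\lambda+1)/2$ around $\lambda>0$ yield

$$
|L_1'(\lambda)|+|L_1''(\lambda)|\le\frac{Ch\kappa_0\|y\|^2}{(\lambda+1)^2}.
$$

On the other hand,

$$
L_0'=\sum_j\frac{2\lambda s_j(w_j^Ty)^2}{(\lambda+s_j)^3}\ge\frac{2\|\hat y\|^2}{5\kappa_0^2(\lambda+1)^2}\qquad\text{for }\lambda\ge\tfrac14,
$$

$$
L_0''=\sum_j\frac{2s_j(s_j-2\lambda)(w_j^Ty)^2}{(\lambda+s_j)^4}\ge\frac{2\|\hat y\|^2}{5\kappa_0^2}\qquad\text{for }\lambda\le\tfrac14.
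$$

For small $c_0$, the loss is therefore strictly convex on $(0,\frac14]$ and has positive derivative on $[\frac14,\infty)$. ∎

*Remark 13.* Fix $D$ and draw the pairs $(x_i,y_i)$ independently from a distribution with finite second moments, invertible $\mathbb E\,xx^T$, and $\mathbb E\,yx\neq0$. Almost surely, $h\to0$, while $\kappa_0$ and $\|\hat y\|^2/\|y\|^2$ converge to positive finite limits. So $L$ is quasiconvex for all large $N$. The corresponding corollary in [SFUB21] assumes a well-specified linear model, small noise and i.i.d. sub-Gaussian entries of $X$.

## 5. Conclusion and Outlook

The leave-one-out loss of ridge regression has $\Theta(N\min\{N,D\})$ local minima in the worst case, for $D\ge3$. The worst-case number of valleys is $\Theta(\min\{N,D\})$, also for standardized data, and local search can lose an arbitrarily large factor in them. Under Gaussian noise, the expected number of local minima is bounded by a product of two logarithms that involves neither $N$ nor $D$.

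Some cases remain open. We have not determined the order of $\mathfrak m(N,D)$ for $D\le2$. For standardized data we have shown that the number of all local minima is unbounded in $N$, but not whether it reaches the order $ND$. Theorem 10 may admit an improvement when $\rho$ is much smaller than $\kappa$. It would also be useful to treat models in which an intercept is refitted for each left-out sample.
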